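\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\cn}[1]{\Vert #1\Vert_{\mathrm{c}}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tm}{\tau_{\max}}
\newcommand{\su}{\bar\sigma}
\newcommand{\sd}{\underline\sigma}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A short proof of the disturbance rejection estimate for multiplex control with bounded heterogeneous delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Russo gave row-dominance conditions on the Jacobians under which a multiplex integral protocol rejects polynomial disturbances in a nonlinear network with bounded, heterogeneous, time-varying delays. We give a short, self-contained proof of their input-output estimate. The proof looks at one agent, at one instant, in one direction, and applies the scalar mean value theorem there. It needs no averaged Jacobians, Dini derivatives, majorants of block matrices or Halanay inequality. The hypotheses, decay rate and constants are the original ones, except that we restore the Lipschitz constant of the output map. An example shows that this factor cannot be omitted.
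\end{abstract}

\section{Introduction}
A chain of $m$ integrators can cancel a polynomial disturbance of degree $m-1$, provided that the closed loop is stable. In a multiplex protocol, each integrator of the chain is fed through its own communication layer. Xie and Russo \cite[Proposition~1]{XR} state that, for nonlinear agents and bounded link-dependent delays, stability follows if the couplings vanish on the desired solution and the Jacobians satisfy two row inequalities. The purpose of this note is to derive their estimate directly from those inequalities.

\paragraph*{Related works}
The proof in \cite{XR} follows the scheme used for a common delay in \cite{XRM,XR2}, and refers to \cite{XR2} for its last steps. After a shift of the integrator states, it has four stages:
\begin{enumerate}
\item the error equation is put in linear form by averaging Jacobians along segments \cite{DH};
\item the Dini derivative of a network norm is bounded through the matrix measure of the whole network;
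\item that measure, and the norms of the delayed terms, are bounded by a theorem on majorants of block matrices \cite{RBS};
\item a generalised Halanay inequality \cite{WYW} is applied.
\end{enumerate}
Vector Halanay inequalities with inputs, based on the theory of positive systems, are given in \cite{MM}.

The ingredients of our proof are known. The shift of the integrator states is taken from \cite{XR,XR2}. Examining the first crossing of an exponential barrier is the classical idea behind Halanay's lemma \cite{Hal}. The closest argument we know is that of Feyzmahdavian, Charalambous and Johansson \cite[Theorem~3]{FCJ}, who apply this idea coordinate by coordinate to unforced linear systems with a continuous delay. Sontag \cite[Section~8]{Son} also argues at a maximising index in a proof sketch for delayed reaction networks. The description of matrix measures by norming functionals goes back to Lumer \cite{Lum}; see \cite{DJB} for its use in contraction theory. Applying a functional before the mean value theorem, and choosing a level outside the image of a null set, are standard devices of real analysis.

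\paragraph*{Statement of Contributions}
We prove \cite[Proposition~1]{XR}, with the output Lipschitz constant restored, without any of the four stages above. The simplification comes from the order of the steps. We first select the instant, the agent and the direction in which the bound would fail, and only then linearise. What is left to linearise is a real function of one real variable, so the Jacobians are evaluated at a single point, where the hypotheses apply as they stand. No differential inequality for the network is derived or integrated. The argument also bypasses a step of \cite{XR} that is not valid as written (Remark~\ref{rem:gap}).

\section{Mathematical preliminaries}
Fix $p\in[1,\infty]$ and weights $\eta_1,\dots,\eta_N>0$. We write $\norm{\cdot}$ for the $p$-norm and its induced matrix norm, and
\[
\mu(P)=\lim_{h\to0^+}\frac{\norm{I+hP}-1}{h}
\]
for the matrix measure. A stacked vector $z=\col(z_1,\dots,z_N)$ has the composite norm $\cn{z}=\max_i\norm{z_i}/\eta_i$, and $\cn{\cdot}$ also denotes the induced matrix norm. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Besides one-variable calculus, we use two elementary facts.

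\emph{(F1)} For each $v\neq0$, the equality case of H\"older's inequality gives a linear functional $\ell$ with $\ell(v)=\norm{v}$ and $\ell(z)\le\norm{z}$ for all $z$. It satisfies
\[
\ell(Pv)\le\mu(P)\norm{v}
\]
for every square matrix $P$, because $\norm{v}+h\,\ell(Pv)=\ell(v+hPv)\le\norm{I+hP}\,\norm{v}$ for $h>0$.

\emph{(F2)} A locally absolutely continuous real function maps null sets to null sets. Indeed, on a compact interval, cover the null set by disjoint intervals of small total length. By absolute continuity, their images have small total length.

\section{System description and problem formulation}
We work with the model of \cite{XR}. For $t\ge t_0$ and $i=1,\dots,N$, the agent state $x_i\in\R^n$ and the integrator states $r_{i,1},\dots,r_{i,m}\in\R^n$ obey
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_i&=f_i(x_i,t)+h_{i,0}+h^{(\tau)}_{i,0}+r_{i,1}+\bar d_i+w_i,\\
\dot r_{i,k}&=h_{i,k}+h^{(\tau)}_{i,k}+r_{i,k+1},\qquad k=1,\dots,m,\\
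y_i&=g_i(x_i),
\end{aligned}
\end{equation}
with $r_{i,m+1}:=0$. The disturbance consists of a polynomial $\bar d_i(t)=\sum_{a=0}^{m-1}\bar d_{i,a}t^a$ and a piecewise continuous residual $w_i$. The output maps are Lipschitz, with a common constant $L>0$ in the $p$-norm.

The delays of all links are listed as $\tau_1(t),\dots,\tau_q(t)\in[0,\tm]$. The couplings $h_{i,k}$ depend on the current states $x_j(t)$, and the couplings $h^{(\tau)}_{i,k}$ on the delayed states $x_j(t-\tau_\nu(t))$. Both may also depend on $t$ and on a given, possibly delayed, reference signal $x_l$. The couplings and the $f_i$ are smooth.

Initial data are continuous on $I_0=[t_0-\tm,t_0]$. A solution is a continuous extension of these data to an interval $[t_0,t_1)$, $t_1\le\infty$, on which it is locally absolutely continuous and satisfies \eqref{eq:sys} almost everywhere. Thus jumps in the delays and in $w$ are allowed.

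The desired solution $x^*$ is continuous on $[t_0-\tm,\infty)$ and satisfies $\dot x_i^*=f_i(x_i^*,t)$ for $t\ge t_0$. Its output is $y_i^*=g_i(x_i^*)$. Symbols without an agent index denote stacks over the agents. Set
\begin{align*}
X&=\sup_{s\in I_0}\cn{x(s)-x^*(s)},\\
R&=\sup_{s\in I_0}\sum_{k=1}^m\cn{r_k(s)+\bar d^{(k-1)}(s)},\\
W&=\sup_{t\ge t_0}\cn{w(t)}.
\end{align*}

\begin{definition}[\cite{XR}]
System \eqref{eq:sys} is Input-Output Stable with respect to $w$ if there are $\alpha,\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution satisfies, for $t\ge t_0$,
\[
\cn{y(t)-y^*(t)}\le\alpha(X,t-t_0)+\beta(R,t-t_0)+\gamma(W).
\]
\end{definition}

\section{Technical results}
Collect the terms of agent $i$ in
\begin{align*}
\Phi_i&=\col(f_i+h_{i,0},\,h_{i,1},\dots,h_{i,m}),\\
\Psi_i&=\col(h^{(\tau)}_{i,0},\dots,h^{(\tau)}_{i,m}).
\end{align*}
On $\R^{n(m+1)}$, let $E$ extract the first block and let $S$ shift the blocks upwards:
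\begin{align*}
E\col(z_0,\dots,z_m)&=z_0,\\
S\col(z_0,\dots,z_m)&=\col(z_1,\dots,z_m,0).
\end{align*}
The Jacobian blocks of \cite{XR} are then
\begin{gather*}
\tilde A_{ii}=\frac{\partial\Phi_i}{\partial x_i}E+S,\qquad
\tilde A_{ij}=\frac{\partial\Phi_i}{\partial x_j}E\quad(j\ne i),\\
\tilde B_{\nu ij}=\frac{\partial\Psi_i}{\partial x_j(t-\tau_\nu)}E .
\end{gather*}
Given an invertible constant matrix $T=\diag(T_1,\dots,T_N)$ with blocks of order $n(m+1)$, put $\kappa=\cn{T}\cn{T^{-1}}$ and
\[
P_{ij}=\frac{\eta_j}{\eta_i}T_i\tilde A_{ij}T_j^{-1},\qquad
Q_{\nu ij}=\frac{\eta_j}{\eta_i}T_i\tilde B_{\nu ij}T_j^{-1}.
\]

\begin{proposition}[Xie and Russo \cite{XR}]\label{prop}
Let $0<\sd<\su$. Suppose that the following hold for all $i$ and all $t\ge t_0$, with C2 and C3 holding for all values of the state and reference arguments:
\begin{itemize}
\item[C1] every $h_{i,k}$ and $h^{(\tau)}_{i,k}$ vanishes along $x^*$;
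\item[C2] $\mu(P_{ii})+\sum_{j\ne i}\norm{P_{ij}}\le-\su$;
\item[C3] $\sum_{\nu=1}^q\sum_{j=1}^N\norm{Q_{\nu ij}}\le\sd$.
\end{itemize}
Let $\lambda$ be the unique positive root of
\begin{equation}\label{eq:rate}
\lambda-\su+\sd e^{\lambda\tm}=0 .
\end{equation}
Then every solution of \eqref{eq:sys} satisfies, for $t\in[t_0,t_1)$,
\begin{equation}\label{eq:bound}
\cn{y(t)-y^*(t)}\le L\kappa\Big((X+R)e^{-\lambda(t-t_0)}+\frac{W}{\su-\sd}\Big).
\end{equation}
In particular, the system is Input-Output Stable.
\end{proposition}

\begin{remark}\label{rem:statement}
The estimate printed in \cite{XR} is \eqref{eq:bound} without $L$, and with the derivatives in $R$ written out:
\[
\bar d_i^{(k-1)}(s)=\sum_{a=0}^{m-k}\frac{(m-1-a)!}{(m-k-a)!}\,\bar d_{i,m-1-a}\,s^{m-k-a}.
\]
It is therefore recovered exactly whenever one can take $L=1$, for instance when $y=x$. For general outputs it is false without $L$ (Section~\ref{sec:ex}). Also, the sum in C2 is printed in \cite{XR} over $j$. It must be read over $j\ne i$, as in \cite{XR2}, since $\mu(P)+\norm{P}\ge0$ for every $P$.
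\end{remark}

\begin{remark}\label{rem:gap}
The proof in \cite{XR} deduces from C3 that the composite norms of the $q$ transformed delay matrices sum to at most $\sd$. This exchanges the sum over delays with the maximum over agents, and can be wrong by a factor $N$ (Section~\ref{sec:ex}). The step can be mended by estimating all delayed terms together, row by row. Below the issue does not arise, because only one row is used.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop}]
We may assume $W<\infty$. Define the error of agent $i$ by
\[
e_i=\col\big(x_i-x_i^*,\ r_{i,1}+\bar d_i,\ \dots,\ r_{i,m}+\bar d_i^{(m-1)}\big).
\]
Since $\bar d_i^{(m)}=0$, outside a null set $Z\subset[t_0,t_1)$ we have
\[
\dot e_i=F_i+E\T w_i,\qquad F_i:=\Phi_i+\Psi_i-E\T\dot x_i^*+Se_i .
\]
For fixed $t$, substitute $x_j=x_j^*+Ee_j$ and regard $F_i$ as a function of the current and delayed errors. It vanishes at the origin by C1, and its partial Jacobians are $\tilde A_{ij}$ and $\tilde B_{\nu ij}$.

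Let $v_i=T_ie_i/\eta_i$ and $V=\max_i\norm{v_i}=\cn{Te}$. We claim that $V\le b$, where
\[
b(s)=\cn{T}\Big((X+R)e^{-\lambda(s-t_0)}+\frac{W}{\su-\sd}\Big).
\]
The claim gives \eqref{eq:bound}, because $\cn{y-y^*}\le L\cn{e}\le L\cn{T^{-1}}V$. It holds on $I_0$, where $\cn{e}\le X+R$. The function $b$ is nonnegative and nonincreasing, and by \eqref{eq:rate}
\begin{equation}\label{eq:barrier}
\dot b(t)=-\su\,b(t)+\sd\,b(t-\tm)+\cn{T}W .
\end{equation}

Suppose the claim fails. Then $V-b$ takes every sufficiently small positive value. It is locally absolutely continuous on $[t_0,t_1)$, so by (F2) one of these values, say $\delta>0$, is not taken on $Z$. Let $t$ be the first time at which $V-b=\delta$. Then $t>t_0$, $t\notin Z$, and
\begin{equation}\label{eq:first}
V(s)\le b(s)+\delta\ \text{ for } s\le t,\qquad V(t)=b(t)+\delta .
\end{equation}
Choose $i$ with $\norm{v_i(t)}=V(t)$, and take $\ell$ from (F1) for the vector $v_i(t)$. By \eqref{eq:first}, the function $\ell(v_i(s))-b(s)$ is at most $\delta$ for $s\le t$ and equals $\delta$ at $s=t$. Hence $\dot b(t)\le\ell(\dot v_i(t))$.

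Now multiply all the error arguments of $F_i$ at time $t$ by $\rho\in[0,1]$, and apply the mean value theorem to the real function $\rho\mapsto\ell(T_iF_i)/\eta_i$, which vanishes at $\rho=0$. With all Jacobians evaluated at the resulting intermediate point,
\begin{align*}
\dot b(t)&\le\ell(\dot v_i(t))\\
&=\sum_j\ell\big(P_{ij}v_j(t)\big)+\sum_{\nu,j}\ell\big(Q_{\nu ij}v_j(t-\tau_\nu(t))\big)\\
&\qquad+\ell\big(T_iE\T w_i(t)\big)/\eta_i\\
&\le-\su\big(b(t)+\delta\big)+\sd\big(b(t-\tm)+\delta\big)+\cn{T}W\\
&=\dot b(t)-(\su-\sd)\,\delta .
\end{align*}
Here the first sum is bounded using (F1), C2 and $\norm{v_j(t)}\le\norm{v_i(t)}=b(t)+\delta$. The second is bounded using C3, \eqref{eq:first} and the monotonicity of $b$. The last equality is \eqref{eq:barrier}. Since $(\su-\sd)\delta>0$, this is a contradiction.
\end{proof}

The proof bounds the whole error $e$. In particular, if $W<\infty$, neither $x$ nor $r$ can blow up in finite time.

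\section{Application Example}\label{sec:ex}
A small example justifies Remarks~\ref{rem:statement} and~\ref{rem:gap}, and shows that the rate $\lambda$ is attained. Place $N\ge2$ scalar agents on a directed ring, with one integrator each and indices taken modulo $N$:
\begin{align*}
\dot x_i&=-3x_i+\tfrac12x_{i-1}(t-\tau_i(t))+r_i+\bar d_i+w_i,\\
\dot r_i&=-2x_i+x_{i-1}(t-\tau_i(t)),\qquad y_i=Lx_i .
\end{align*}
Take $f_i=0$, $x^*=0$, $p=1$, $\eta_i=1$ and
\[
T_i=\begin{bmatrix}-1&1\\2&-1\end{bmatrix},\qquad
T_i^{-1}=\begin{bmatrix}1&1\\2&1\end{bmatrix}.
\]
The only nonzero blocks are
\[
P_{ii}=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\qquad
Q_{i,i,i-1}=\frac12\begin{bmatrix}1&1\\0&0\end{bmatrix}.
\]
Thus C1--C3 hold with $\su=1$ and $\sd=\frac12$, and $\kappa=9$, for every $N$.

\emph{The factor $L$ is needed.} Take $\bar d=w=0$ and the constant initial data $x_i=1$, $r_i=0$. At $t=t_0$, the estimate without this factor would read $L\le9$, although $L$ is arbitrary.

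\emph{The delays cannot be estimated separately.} If the $N$ delays are distinct, each transformed delay matrix has one nonzero block, of norm $\frac12$. Their composite norms sum to $N/2$. This exceeds $\sd$ and is not even smaller than $\su$.

\emph{The rate is sharp.} If all delays equal $\tm$ and $\bar d=w=0$, then $x_i=e^{-\lambda t}$, $r_i=2e^{-\lambda t}$ is a solution, by \eqref{eq:rate}.

\section{Conclusions and future work}
Under C1--C3 and for bounded delays, the estimate of Xie and Russo, with the output Lipschitz constant restored, follows from one use of the scalar mean value theorem at a first crossing. The argument relies on the composite norm being a maximum over the agents. It would be of interest to find an equally short one for other ways of aggregating the agents' errors.

\end{document}
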